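\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{question}[theorem]{Question}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TECSP}{\mathrm{TECSP}}
\renewcommand{\P}{\mathcal{P}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\newcommand{\claim}[1]{\medskip\noindent\textbf{Claim #1}:}
\newcommand{\cproof}{\smallskip\noindent\textit{Proof.} }
\newcommand{\cqed}{\hfill$\blacksquare$\medskip}

\title[Facets with three positive coefficients]{Two-edge-connected subgraphs and facets with three positive coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
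Given a $2$-edge-connected graph $G$, we study the facets of its $2$-edge-connected subgraph polytope by their number of positive coefficients. We show that the linear relaxation of Bruckamp, Chimani, and Juhnke is exact whenever at most two edges have positive weight. For three edges we prove a lower bound: there are graphs with at most $m$ edges and facets with three positive coefficients that take $\Omega(m^{3/2})$ rounds of Chv\'atal--Gomory cuts to derive. This holds even if one starts from all valid inequalities with integer coefficients of absolute value at most $2^{cm}$, for a constant $c>0$. The facets belong to a geometric generalization of the odd star inequality of $K_4$, which also yields facets with exponentially large coefficients for planar graphs of bounded degree.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that some links of a network earn money, the others cost money, and the chosen links have to stay connected when any one of them fails. This is the problem of finding a $2$-edge-connected, not necessarily spanning, subgraph of maximum weight in a graph $G=(V,E)$. The associated polytope is
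\[
\TECSP(G):=\conv\{\chi^H\mid H\subseteq G\text{ is $2$-edge-connected}\}\subseteq\R^E .
\]

In \cite{BCJ24}, Bruckamp, Chimani, and Juhnke show that the box, asymmetric cut, and connectivity cut inequalities define a relaxation $\P(G)$ with the same lattice points as $\TECSP(G)$. They determine which of these inequalities define facets, add the coparallel class and odd star inequalities, and ask for further classes and for a complete description. For cactus graphs, such a description is given in \cite{BCJ23}.

Each inequality of $\P(G)$ has at most two positive coefficients, while the smallest members of the two additional classes have three. This suggests measuring the progress towards a complete description by the number of positive coefficients. We show that the behavior changes abruptly between two and three.

\begin{enumerate}[(i)]
\item If $G$ is $2$-edge-connected and at most two edges have positive weight, then $\P(G)$ gives the exact optimal value. Hence the list in \cite{BCJ24} contains every facet with at most two positive coefficients (Theorem~\ref{two} and Corollary~\ref{twofacets}).
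\item Facets with three positive coefficients can contain any prescribed negative integers as coefficients. Their coefficients can be exponentially large for planar graphs of maximum degree six, and $\TECSP(K_n)$ has at least $n^{(2-o(1))n}$ such facets (Corollary~\ref{examples}).
\item There is a constant $c>0$ such that, for all large $m$, some graph with at most $m$ edges has a facet with three positive coefficients that cannot be derived in $cm^{3/2}$ rounds of Chv\'atal--Gomory cuts. This remains true if all valid inequalities with integer coefficients of absolute value at most $2^{cm}$ are added to $\P(G)$ first (Theorem~\ref{main}).
\end{enumerate}
The last statement is our main result. The number of rounds in it is superlinear in the dimension, although the facet comes from the smallest odd star inequality by placing additional vertices inside a tetrahedron.

In \cite{ES03}, it is shown that $O(m^2\log m)$ rounds suffice for every polytope in $[0,1]^m$. In \cite{RS17}, Rothvo\ss{} and Sanit\`a construct relaxations of knapsack polytopes that need $\Omega(m^2)$ rounds. We adopt their strategy, which builds on \cite{CCH89}: follow a sequence of points towards a facet, and show that integer vectors of moderate size approximate its normal badly. Their relaxations are designed for the lower bound. Here the formulation is given, and the work lies in making the rounding errors add up along the paths of a graph. Since facets of $0/1$-polytopes in $\R^m$ can be defined with integer coefficients of size $2^{O(m\log m)}$, see \cite{Zie00}, the exponent in $2^{cm}$ is optimal up to a logarithmic factor.

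Our inequalities are related to Steiner trees with three terminals. Bounds from embeddings into a simplex are used for multiway cuts in \cite{CKR00} and for Steiner trees in \cite{CDV11,Vic20}, and our validity proof rests on the same idea. In \cite{PW17}, such embeddings are used to encode linear programs. Large facet coefficients are a known feature of Steiner polyhedra \cite{BLP89,Fis91,Goe94}, and unbounded denominators occur for three-commodity flows \cite{Kar89}. In contrast, the facet coefficients of Steiner cut dominants are bounded in terms of the number of terminals \cite{CK22}.

\smallskip
\paragraph{\textbf{Organization}} Section~\ref{prelim} fixes notation and recalls the results that we use. In Section~\ref{facets}, we settle the case of two positive coefficients and introduce the tetrahedron inequalities. Section~\ref{cuts} proves the lower bound for cutting planes, and Section~\ref{conclusion} lists open questions.

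\section{Preliminaries}\label{prelim}

All graphs are finite and simple. We write $[n]:=\{1,\dots,n\}$ and denote by $\delta(S)$ the set of edges with exactly one end in $S$. For $a\in\R^E$ and an edge set or subgraph $H$, let $a(H)$ be the sum of $a$ over its edges. The empty graph counts as $2$-edge-connected, so every valid inequality for $\TECSP(G)$ has a nonnegative right-hand side. A union of closed trails through a common vertex is $2$-edge-connected. A subgraph is \emph{tight} for an inequality if it is $2$-edge-connected and its incidence vector attains equality.

The polytope $\P(G)$ consists of all $x\in[0,1]^E$ that satisfy the \emph{asymmetric cut} and \emph{connectivity cut inequalities}
\begin{align}
x_e-x(\delta(S)\setminus\{e\})&\le0 &&\text{for } e\in\delta(S),\label{asym}\\
2x_{e_1}+2x_{e_2}-x(\delta(S))&\le2 &&\text{for } e_1\in E(G[S]),\ e_2\in E(G[V\setminus S]),\label{conn}
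\end{align}
where $\emptyset\subsetneq S\subsetneq V$.

\begin{theorem}[\cite{Sey79}]\label{seymour}
A vector $x\in\R^E_{\ge0}$ is a nonnegative combination of incidence vectors of cycles if and only if it satisfies all inequalities \eqref{asym}.
\end{theorem}

We also use two facts on flows, see \cite{Sch03}. Supplies and demands of equal total can be routed in an undirected graph if and only if each cut $\delta(S)$ has capacity at least the net supply of $S$. If a feasible flow problem has integer capacities, supplies, and demands, then it has an integral flow of minimum cost.

One \emph{round of Chv\'atal--Gomory cuts} replaces a rational polytope $P\subseteq\R^E$ by
\[
P':=\Big\{x\ \Big|\ a^\top x\le\big\lfloor\max_{y\in P}a^\top y\big\rfloor\text{ for all }a\in\Z^E\Big\}.
\]
This operation preserves lattice points and inclusions. Let $P^{(t)}$ be the result of $t$ rounds. For $q\ge2$, let $\P_q(G)$ be the polytope defined by \emph{all} valid inequalities for $\TECSP(G)$ whose coefficients are integers in $[-q,q]$. Then $\P_q(G)\subseteq\P(G)$, and for $q\ge|E|$ it also satisfies all coparallel class and odd star inequalities.

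\section{Facets}\label{facets}

\subsection{Inequalities with two positive coefficients}

\begin{theorem}\label{two}
Let $G$ be $2$-edge-connected and let $w\in\R^E$ have at most two positive entries. Then $w^\top x$ has the same maximum over $\P(G)$ as over $\TECSP(G)$.
\end{theorem}

\begin{proof}
Let $R=\{e_1,e_2\}$ contain all edges of positive weight, write $e_i=\{u_i,v_i\}$, and let
\[
\mathcal D:=\TECSP(G)+\cone\big(\{-\chi^{\{e_1\}},-\chi^{\{e_2\}}\}\cup\{\chi^{\{f\}}\mid f\notin R\}\big).
\]
Adding the cone does not change the maximum of $w$, so it suffices to prove $\P(G)\subseteq\mathcal D$. The polyhedron $\mathcal D$ is full-dimensional, and each of its facets is defined by an inequality
\begin{equation}\label{facetD}
p_1x_{e_1}+p_2x_{e_2}-\sum_{f\notin R}c_fx_f\le\beta\qquad\text{with } p_1,p_2,c_f,\beta\ge0 .
\end{equation}
We show that \eqref{facetD} holds on $\P(G)$. For $\beta=0$ this follows from Theorem~\ref{seymour}, so let $\beta>0$. The facet is generated by the tight subgraphs and by those generators of the cone whose coefficient in \eqref{facetD} is zero. Therefore:
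\begin{enumerate}
\item[$(*)$] A nonzero valid inequality for $\mathcal D$ that involves only variables occurring in \eqref{facetD}, and that holds with equality for all tight subgraphs, is a positive multiple of \eqref{facetD}.
\end{enumerate}

Each tight subgraph contains some $e_i$ with $p_i>0$. If one such edge lies in all of them, then the facet is $x_{e_i}\le1$ by $(*)$. We may thus assume that $p_1,p_2>0$ and that, for each $i$, some tight subgraph meets $R$ exactly in $e_i$. Regard $c$ as a cost function on $G-R$, and let $d_i$ be the cost of a cheapest $u_i$-$v_i$-path in $G-R$. It follows that $p_i=d_i+\beta$.

A \emph{linkage} is a pair of edge-disjoint paths in $G-R$ that start in $u_2,v_2$ and end in $u_1,v_1$, in either order. Together with $R$ it forms a closed trail, so it costs at least
\[
\kappa:=p_1+p_2-\beta=d_1+d_2+\beta .
\]
Every $2$-edge-connected subgraph containing $R$ contains a linkage, as one sees by subdividing $e_1$ and $e_2$ and applying Menger's theorem.

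\claim{1} If $d_1=d_2=0$, then \eqref{facetD} holds for all $x\in\P(G)$.

\cproof Put $\mu:=x_{e_1}+x_{e_2}-1$. We need $\sum_fc_fx_f\ge\beta\mu$ and may assume $\mu>0$. Give each $f\notin R$ the capacity $\min\{x_f,\mu\}$. Put a supply of $\mu$ on each of $u_2,v_2$ and a demand of $\mu$ on each of $u_1,v_1$.

If $S$ has net supply $\mu$, then $\delta(S)$ contains exactly one $e_i$, and \eqref{asym} gives $x(\delta(S)\setminus R)\ge x_{e_i}\ge\mu$. So the cut has capacity at least $\mu$. If $S$ has net supply $2\mu$, then \eqref{conn} gives $x(\delta(S))\ge2\mu$. If an edge of this cut has value greater than $\mu$, then by \eqref{asym} so have the other edges together. In either case the capacity is at least $2\mu$.

Hence a feasible flow exists. Divided by $\mu$, it has unit supplies and carries at most one unit per edge. By integrality it costs at least as much as some linkage, that is, at least $\kappa=\beta$. \cqed

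By symmetry it remains to exclude $d_1>0$. In this case let $U\ni u_1$ and $U'\ni v_1$ be the vertex sets of the components of the graph formed by the zero-cost edges of $G-R$. They are disjoint. Call a vertex set \emph{cheap} if it can be reached from $u_2$ and $v_2$ by two edge-disjoint paths in $G-R$ of total cost less than $\kappa$.

\claim{2} At most one of $U$ and $U'$ is cheap.

\cproof Suppose both are. Take two paths $P,P'$ for $U'$, each stopped at its first vertex in $U'$. If one of them meets $U$, follow zero-cost edges from $u_1$ to the first vertex on $P\cup P'$, say on $P$. Reroute $P$ from there to $u_1$, and extend $P'$ by zero-cost edges to $v_1$. This is a linkage of cost less than $\kappa$, which is impossible. So the paths for $U'$ avoid $U$, and likewise the paths for $U$ avoid $U'$.

The average of the two pairs of paths is a flow of cost less than $\kappa$ with at most one unit per edge. It delivers one unit to $U$ and one to $U'$, and no flow leaves a vertex of $U\cup U'$. There is an integral flow with the same properties. Extending its two paths by zero-cost edges again gives a linkage of cost less than $\kappa$. \cqed

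Assume that $U$ is not cheap. Since $d_2<\kappa$, no cheapest $u_2$-$v_2$-path meets $U$. In particular $u_2,v_2\notin U$, and all edges of $\delta(U)\setminus\{e_1\}$ have positive cost. We show that each tight subgraph $H$ satisfies $x_{e_1}=x(\delta(U)\setminus\{e_1\})$. By $(*)$, this contradicts $\beta>0$.

Depending on its intersection with $R$, the graph $H-R$ costs exactly $d_1$, $d_2$, or $\kappa$. So all its edges of positive cost lie in one path or linkage of this cost. A cheapest $u_2$-$v_2$-path avoids $U$, and a cheapest $v_1$-$u_1$-path crosses $\delta(U)$ exactly once. Now consider a linkage of cost $\kappa$. Its path to $v_1$ avoids $U$, since stopping it in $U$ would save at least $d_1$ and make $U$ cheap. Its other path crosses $\delta(U)$ exactly once, since otherwise we could complete it by zero-cost edges after its first entry and obtain a cheaper linkage.
\end{proof}

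\begin{corollary}\label{twofacets}
Let $G$ be $2$-edge-connected. If a facet of $\TECSP(G)$ is defined by an inequality with at most two positive coefficients, then it is also defined by a box, asymmetric cut, or connectivity cut inequality.
\end{corollary}

\begin{proof}
By Theorem~\ref{two} and LP duality, the inequality is a nonnegative combination of inequalities of $\P(G)$ that hold with equality on the facet. At least one of them does not hold with equality on all of $\TECSP(G)$.
\end{proof}

\subsection{The tetrahedron inequalities}

Let $o$ be a vertex with three neighbors $s_1,s_2,s_3$, and from now on let $R$ consist of the three edges $e_i:=\{o,s_i\}$. For $G=K_4$, the odd star inequality of \cite{BCJ24} reads $x(R)-x(E\setminus R)\le1$. We interpret its negative coefficients as distances.

Let $b_1,b_2,b_3$ be the unit vectors of $\R^3$, let $\one$ be their sum, and let $\|\cdot\|$ be the maximum norm. Put $T:=\conv(\mathbf 0,b_1,b_2,b_3)$ and $\Delta:=\conv(b_1,b_2,b_3)$. A \emph{placement} of $G$ is a map $\varphi\colon V\to T$ with $\varphi(o)=\mathbf 0$ and $\varphi(s_i)=b_i$. It gives an edge $f=\{u,z\}$ the \emph{length} $\ell_f:=\|\varphi(u)-\varphi(z)\|$. We call
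\begin{equation}\label{tetra}
w^\top x:=x(R)-\sum_{f\notin R}\ell_fx_f\le1
\end{equation}
a \emph{tetrahedron inequality}. It has exactly three positive coefficients.

\begin{lemma}\label{valid}
Every connected subgraph containing $s_1,s_2,s_3$ has length at least $2$, and \eqref{tetra} is valid for $\TECSP(G)$.
\end{lemma}

\begin{proof}
Such a subgraph contains edge-disjoint paths from one vertex $u$ to $s_1,s_2,s_3$. Their total length is at least $\sum_i(1-\varphi(u)_i)\ge2$.

Let $H$ be $2$-edge-connected and $e_i\in E(H)$. Since $e_i$ is not a bridge, the component of $s_i$ in $H-R$ contains a second vertex of $\{o,s_1,s_2,s_3\}$, so it has length at least $1$. This proves \eqref{tetra} unless $R\subseteq E(H)$. In that case there are either two such components or a single one containing all $s_i$, and $H-R$ has length at least $2$.
\end{proof}

In the following, the given placement is injective, and we identify each vertex $u$ with its point $(u_1,u_2,u_3)$. Tightness refers to \eqref{tetra}. An \emph{arc} is an oriented edge of $G-o$. An arc $(u,z)$ is \emph{$i$-straight} if $z_i-u_i=\|z-u\|$. Every arc $(u,s_i)$ is $i$-straight. A path from $u$ to $s_i$ is \emph{straight} if all its arcs are $i$-straight, and then its length is $1-u_i$.

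A \emph{tripod} with center $u\in V\cap\Delta$ consists of $R$ and three straight paths, its \emph{legs}, from $u$ to $s_1,s_2,s_3$. The lengths of the legs add up to $2$, so by Lemma~\ref{valid} they share no edge. Any two legs form a closed trail with two edges of $R$. This shows:

\begin{observation}\label{tripod}
The legs of a tripod are edge-disjoint, and every tripod is tight.
\end{observation}

Assume that every vertex $u\ne o$ has a straight path to each $s_i$. For $a\in\R^E$, $\beta\in\R$, and $i$-straight arcs $(u,z)$ we define
\begin{align*}
\psi_i(u)&:=\beta+\max\{a(P)\mid P\text{ is a straight path from $u$ to $s_i$}\},\\
\rho_i(u,z)&:=\psi_i(u)-\psi_i(z)-a_{\{u,z\}}\ \ge\ 0,
\end{align*}
and we write $\psi:=(\psi_1,\psi_2,\psi_3)$. For $(a,\beta)=(w,1)$ we get $\psi(u)=u$. The sum of $\rho_i$ along a leg to $s_i$ is the gain from replacing this leg by a best one. Since the result is again a tripod, we obtain:

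\begin{observation}\label{gain}
If $a(H)\le\beta$ for all tight subgraphs $H$, then the sum of $\rho_i$ along the $i$-th leg of a tripod $H$ is at most $\beta-a(H)$.
\end{observation}

For placements in the triangle $\Delta$, being a facet turns out to be a rigidity property. A \emph{flex} is a map $h\colon V\setminus\{o\}\to\R^3$ such that
\begin{enumerate}[(a)]
\item $h(s_1)=h(s_2)=h(s_3)=\mathbf 0$, and $h_1+h_2+h_3=0$ at every vertex;
\item $h_i(u)=h_i(z)$ for every edge $\{u,z\}$ of $G-o$ with $u_i=z_i$;
\item $h_i(u)=h_j(u)$ for every edge $\{o,u\}$ with $u_i=u_j=\|u\|$.
\end{enumerate}

\begin{theorem}\label{rigid}
Consider an injective placement with $V\setminus\{o\}\subseteq\Delta$ in which every vertex $u\neq o$ has a straight path to each $s_i$. Then \eqref{tetra} defines a facet of $\TECSP(G)$ if and only if the zero map is the only flex. In this case the incidence vectors of the tight subgraphs span $\R^E$.
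\end{theorem}

\begin{proof}
Throughout, $\{i,j,k\}=[3]$. Suppose that zero is the only flex, and let $a(H)=\beta$ for all tight $H$. We show $a=\beta w$. Then the tight subgraphs affinely span the hyperplane $w^\top x=1$, which proves both assertions because $\mathbf 0\in\TECSP(G)$.

By Observation~\ref{tripod}, every straight path $P$ from $u$ to $s_i$ has $a(P)=\psi_i(u)-\beta$, and the coordinates of $\psi(u)$ add up to $4\beta-a(R)$. A straight path from $s_j$ to $s_i$ forms a tight cycle with $e_i$ and $e_j$, so $\psi_i(s_j)=2\beta-a_{e_i}-a_{e_j}$. As $\psi_j(s_j)=\beta$, the coordinates of $\psi(s_j)$ add up to $5\beta-a(R)-a_{e_j}$. Hence $a_{e_j}=\beta$, $\psi(s_j)=\beta b_j$, and $\psi_1+\psi_2+\psi_3=\beta$ everywhere.

Every edge of $G-o$ has an $i$-straight orientation $(u,z)$ for some $i$, and then
\begin{equation}\label{edgeeq}
a_{\{u,z\}}=\psi_i(u)-\psi_i(z).
\end{equation}
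If $u_k=z_k$, then the edge is $i$-straight in one direction and $j$-straight in the other. So $\psi_i+\psi_j$, and therefore $\psi_k$, agrees at its two ends.

Now let $\{o,u\}\notin R$ be an edge with $u_i=\|u\|$. Take $R$, this edge, a straight path from $u$ to $s_i$, and one from $s_j$ to $s_k$. This is a union of two cycles through $o$, and the lengths outside $R$ add up to $2$. By Lemma~\ref{valid}, the paths are edge-disjoint and the subgraph is tight. This gives
\begin{equation}\label{oeq}
a_{\{o,u\}}=-\psi_i(u).
\end{equation}
Altogether, $u\mapsto\psi(u)-\beta u$ is a flex. Thus $\psi(u)=\beta u$, and \eqref{edgeeq} and \eqref{oeq} yield $a=\beta w$.

Conversely, suppose that \eqref{tetra} defines a facet, and let $h$ be a flex. Along an $i$-straight arc in $\Delta$, the other two coordinates do not increase. So if $u_k=0$, then (b), applied along a straight path to $s_i$, gives $h_k(u)=0$. Hence $u\mapsto u\pm\tau h(u)$, with $o$ fixed, are placements for small $\tau>0$. Let $w^\pm$ be the coefficient vectors of their inequalities. For $u,z\in\Delta$ we have $\|u-z\|=\frac12\sum_i|u_i-z_i|$, so (b) and (c) imply $w=\frac12(w^++w^-)$.

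It follows that $w^+$, $w^-$, and $w$ agree on the facet. They also agree at $\mathbf 0$, and therefore on $\TECSP(G)$. Let $H$ consist of $e_i$, $e_j$, and the corresponding legs of a tripod with center $u$. Then
\[
1-u_k=w(H)=w^\pm(H)\le1-u_k\mp\tau h_k(u),
\]
so $h_k(u)=0$.
\end{proof}

Rigid placements can carry out additions. For a positive integer $q$, write $\langle k,l\rangle:=\frac1q(k,l,q-k-l)$.

\begin{lemma}\label{addition}
Let $\{0,1,q\}\subseteq A\subseteq\{0,\dots,q\}$, and let $G-o$ be a complete graph on points $\langle k,l\rangle\in\Delta$ with $k,l\in A$. Suppose that it contains $\langle k,0\rangle$ and $\langle0,k\rangle$ for all $k\in A$, and that every element of $A\setminus\{0,1\}$ equals $k+l$ for a vertex $\langle k,l\rangle$ with $k,l\ge1$. Then zero is the only flex.
\end{lemma}

\begin{proof}
Let $h$ be a flex. By (b), $h_1(\langle k,l\rangle)=f(k)$ and $h_2(\langle k,l\rangle)=f'(l)$ for functions with $f(0)=f'(0)=0$. Comparing $h_3$ at $\langle k,0\rangle$ and $\langle0,k\rangle$ gives $f=f'$. Comparing it at $\langle k,l\rangle$ and $\langle k+l,0\rangle$ gives $f(k+l)=f(k)+f(l)$ whenever both are vertices. By induction $f(k)=kf(1)$ on $A$, and $f(q)=h_1(s_1)=0$.
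\end{proof}

\begin{corollary}\label{examples}
In each of the following cases, the polytope is full-dimensional and the facets have exactly three positive coefficients.
\begin{enumerate}[(i)]
\item For all integers $0<a_1<\dots<a_k<q$ there are $n=O(k\log q)$ and a facet of $\TECSP(K_n)$ whose coprime integer coefficients include $q,-a_1,\dots,-a_k$.
\item $\TECSP(K_n)$ has at least $n^{(2-o(1))n}$ facets defined by tetrahedron inequalities.
\item For every $r\ge0$ there is a planar graph with $3r+4$ vertices and maximum degree at most six whose polytope has a facet with coefficients $2^r$ and $-1$.
\end{enumerate}
\end{corollary}

\begin{proof}
We apply Theorem~\ref{rigid}.

(i) By repeatedly doubling and adding $1$, we reach $a_1,\dots,a_k,q$ within a set $A$ of size $O(k\log q)$. Use the points required in Lemma~\ref{addition}. The edge between $\langle0,0\rangle$ and $\langle l,0\rangle$ has length $l/q$ for $l\in A\setminus\{0\}$, so it remains to multiply \eqref{tetra} by $q$.

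(ii) Let $q:=\lfloor n/\log n\rfloor$ and $A:=\{0,\dots,q\}$. Put $3q$ vertices on the points of the forms $\langle k,0\rangle$, $\langle0,k\rangle$, and $\langle k,1\rangle$. The other $n-1-3q$ vertices may be put on any distinct remaining points $\langle k,l\rangle\in\Delta$. This gives at least $(q^2/2-n)^{n-1-3q}=n^{(2-o(1))n}$ placements. They define distinct facets, because $\{u,s_i\}$ has the coefficient $u_i-1$.

(iii) Let $\{i,j,l\}=[3]$. Put $v_i^0:=s_i$, and for $k\in[r]$ let $v_i^k$ be the midpoint of $v_j^{k-1}$ and $v_l^{k-1}$. Join $v_i^k$ to these two points and, if $k$ is even, to $v_i^{k-2}$. Add $R$ and the triangle $v_1^rv_2^rv_3^r$, whose edges have length $2^{-r}$. The straight-line drawing in $\Delta$, with $o$ added in the outer face, is planar, and all degrees are at most six.

For $k\ge1$, the two edges from $v_i^k$ to level $k-1$ are $j$-straight and $l$-straight. An $i$-straight arc leads to $v_i^{k-2}$ if $k$ is even, and along the side towards $v_j^k$ if $k$ is odd. Each $s_j$ also has an $i$-straight arc along a side of $\Delta$. So all required straight paths exist.

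Suppose that a flex $h$ vanishes on level $k-1$. By (b), $h_i(v_i^k)=0$, and $h_i$ has the same value $\alpha_i$ at $v_j^k$ and $v_l^k$. By (a), $\alpha_j+\alpha_l=0$ for all $j\neq l$. Hence $h$ vanishes on level $k$.
\end{proof}

For comparison, Corollary~\ref{twofacets} shows that $\TECSP(K_n)$ has only $O(n^42^n)$ facets with at most two positive coefficients.

\section{Deriving facets by cutting planes}\label{cuts}

\begin{theorem}\label{main}
There is a constant $c>0$ such that for every sufficiently large $m$ there are a $2$-edge-connected graph $G$ with at most $m$ edges and a tetrahedron inequality with the following properties.
\begin{enumerate}[(i)]
\item The inequality defines a facet of the full-dimensional polytope $\TECSP(G)$.
\item It is violated by a point of $\P_q(G)^{(t)}$ whenever $2\le q\le2^{cm}$ and $t\le cm^{3/2}$.
\end{enumerate}
\end{theorem}

We store $N^2$ ternary digits in $N^2$ small clusters of vertices, arranged in a grid. An integer inequality with a large but not too large right-hand side cannot reproduce these digits, and it makes a total error of $\Omega(N^2)$. Only $O(N)$ tripods are needed to detect all errors, so the average tripod has slack $\Omega(N)$. Consequently, one round of cuts reduces the violation only by a factor $1-O(1/N)$, and this continues until the violation has been halved $\Omega(N^2)$ times.

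All constants hidden in the $O$-notation are absolute.

\subsection{The digits}

For $\sigma\in\{0,2\}^r$, define $\theta_{r+1}:=0$ and $\theta_j:=(\sigma_j+\theta_{j+1})/3$. Then $\theta_j\in[0,\frac13]$ if $\sigma_j=0$, and $\theta_j\in[\frac23,1]$ otherwise.

\begin{lemma}\label{digits}
For $r>10$ there is $\sigma\in\{0,2\}^r$ such that all integers $\lambda_1,\dots,\lambda_{r+1}$, $\mu_1,\dots,\mu_{r+1}$ with $6r<\lambda_1\le2^{r/5}$ and $\mu_{r+1}=0$ satisfy
\begin{equation}\label{error}
\sum_{j=1}^r\big(|\lambda_{j+1}-\lambda_j|+|\mu_{j+1}-3\mu_j+\sigma_j\lambda_j|\big)>\frac r{20}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that such integers violate \eqref{error} for a given $\sigma$, and let $d\in\Z^{2r}$ list the terms inside the absolute values. We have $|\lambda_j-\lambda_1|\le r/20$ and
\[
3(\mu_j-\lambda_1\theta_j)=(\mu_{j+1}-\lambda_1\theta_{j+1})+\sigma_j(\lambda_j-\lambda_1)-(\mu_{j+1}-3\mu_j+\sigma_j\lambda_j).
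\]
Backward induction gives $|\mu_j-\lambda_1\theta_j|\le r<\lambda_1/6$. Hence $\sigma_j=0$ if and only if $\mu_j<\lambda_1/2$. Therefore $(\lambda_1,\mu_1,d)$ determines $\sigma_1$, then $\lambda_2$ and $\mu_2$, then $\sigma_2$, and so on.

There are at most $2\cdot2^{2r/5}$ possible pairs $(\lambda_1,\mu_1)$. Since $\sum_{k\in\Z}32^{-|k|}=33/31$, the number of $d\in\Z^{2r}$ with $\sum_j|d_j|\le r/20$ is at most $32^{r/20}(33/31)^{2r}\le2^{r/2}$. So at most $2\cdot2^{9r/10}<2^r$ strings $\sigma$ fail.
\end{proof}

\subsection{The graph}

Let $N$ be large, put $r:=N^2$, and fix $\sigma$ as in Lemma~\ref{digits}. Traverse the grid $\{0,\dots,N\}^2$ row by row in alternating directions, and let $\pi_1,\dots,\pi_{r+1}$ be the first points visited. We start with $\pi_j=(j-1,0)$ for $j\le N+1$. For $j\in[r]$, define the \emph{cluster}
\[
C_j:=\pi_j+A_j\times A_j,\qquad A_j:=\{k+l\theta_j\mid k,l\in\Z,\ |k|\le3,\ 0\le l\le3\}.
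\]
It contains $\pi_j$, $\pi_j+(1,0)$, and $\pi_j+(\theta_j,0)$. Since $\theta_{j+1}=3\theta_j-\sigma_j$, it also contains the corresponding three points for $j+1$.

Let $g_i:=3b_i-\one$, so that $g_1=(2,-1,-1)$ and $g_1+g_2+g_3=\mathbf 0$. Let $K$ be a large constant divisible by $6$. We map the clusters to the plane of $\Delta$ by
\[
\iota(\xi,\zeta):=\tfrac13\one+\frac{\xi g_2-\zeta g_1}{KN}.
\]
The point $u=\iota(\xi,\zeta)$ satisfies
\begin{equation}\label{coords}
(u_2-u_3,\ u_3-u_1)=\frac3{KN}(\xi,\zeta).
\end{equation}

A \emph{link of type $k$} of $C_j$ is a pair $u,z\in\iota(C_j)$ with $u-z=\tau g_k$ for some $\tau>0$. The types $1,2,3$ correspond to pairs of points with equal $\xi$, equal $\zeta$, and equal $\xi+\zeta$. The \emph{foot} of the link is the point $y:=u-\frac\tau2\one$. We have
\begin{equation}\label{foot}
u-y=\tfrac\tau2\one,\qquad z-y=\tfrac{3\tau}2(\one-2b_k),
\end{equation}
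so $(y,u)$ and $(y,z)$ are $i$-straight for both $i\ne k$. Let $L_{ij}$ be the list of these arcs for all links of $C_j$ whose type differs from $i$. Each list has $O(1)$ entries.

All points and feet belonging to $C_j$ lie within distance $O(1/(KN))$ of $\iota(\pi_j)$, and hence within $O(1/K)$ of $\frac13\one$, with constants independent of $K$. For large $K$ they therefore lie in $T$.

Next we string the arcs together. Fix $i\in[3]$ and a large constant integer $D$. Call $j,j'\in[r]$ equivalent if $\iota(\pi_j)-\iota(\pi_{j'})$ is an integer multiple of $Dg_i/(KN)$. The grid is covered by at most $2N+1$ lines of the corresponding direction, so there are $O(N)$ classes.

For each class and each position occurring in its lists, take the arc in this position from every list $L_{ij}$ of the class that has one. Order these arcs by the $i$-th coordinate of $\iota(\pi_j)$, and join the head of each to the tail of the next. Join the midpoint $\bar s_i:=\frac12(\one-b_i)$ to the first tail, and join the last head to $s_i$.

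A joining arc between two clusters is a positive multiple of $g_i+O(1/D)$, and the arc leaving $\bar s_i$ equals $\frac16g_i+O(1/K)$. We fix $D$ and $K$ so large that all of them are $i$-straight. This yields $O(N)$ straight paths, the \emph{long legs}, and each list entry is assigned to one of them. The two edges from $\bar s_i$ to the other corners of $\Delta$ and the edges of $R$ complete a long leg to a \emph{long tripod}.

Let $G_0$ be the complete graph on $\Delta\cap\frac1K\Z^3$ together with $o$ and $R$. It does not depend on $N$, and it contains $\iota(0,0)$, $\iota(N,0)$, and all $\bar s_i$. We obtain $G$ from $G_0$ by adding all points of the sets $\iota(C_j)$, all feet, the edges from these points to $s_1,s_2,s_3$, and the edges of the long legs. Coinciding points and edges are identified. The graph $G$ is $2$-edge-connected, has $O(N^2)$ edges, and comes with an injective placement. Let $w^\top x\le1$ be its tetrahedron inequality.

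Finally, let $\mathcal H$ be the list of all long tripods and all tight subgraphs of $G_0$, and let $x^0$ be the average of their incidence vectors. Then $|\mathcal H|=O(N)$ and $w^\top x^0=1$.

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $a\in\R^E$ and $\beta\in\R$ satisfy $a(H)\le\beta$ for all tight $H$, and let $\psi$ and $\rho_i$ be as in Section~\ref{facets}. Define the total slack
\[
\Gamma:=\sum_{H\in\mathcal H}(\beta-a(H))=|\mathcal H|\,(\beta-a^\top x^0).
\]
In analogy to \eqref{coords}, put $X:=(\psi_2-\psi_3)\circ\iota$ and $Y:=(\psi_3-\psi_1)\circ\iota$ on the clusters. The \emph{error} of a link of type $1$, $2$, or $3$ is the absolute difference between its two points of $X$, $Y$, or $X+Y$, respectively. Let $\eta_j$ be the total error of the links of $C_j$.

\claim{1} We have $\sum_j\eta_j\le\Gamma$. Moreover, $a_f=\beta w_f+O(\Gamma)$ for all edges $f$ of $G_0$, and $\psi(u)=\beta u+O(\Gamma)$ for all vertices $u\neq o$ of $G_0$.

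\cproof Consider a link $u,z$ of type $k$ with foot $y$, and let $i,i'$ be the other two indices. For $v\in\{u,z\}$,
\[
(\psi_i-\psi_{i'})(y)-(\psi_i-\psi_{i'})(v)=\rho_i(y,v)-\rho_{i'}(y,v).
\]
So the error of the link is at most the sum of the $\rho$-values of its four list entries. Applying Observation~\ref{gain} to all long legs gives $\sum_j\eta_j\le\Gamma$.

On the tight subgraphs of $G_0$, the vector $a-\beta w$ takes values in $[-\Gamma,0]$. They span $\R^{E(G_0)}$ by Theorem~\ref{rigid} and Lemma~\ref{addition}. As $G_0$ is a fixed graph, $a-\beta w$ is $O(\Gamma)$ on each of its edges. The tripod with center $u$ whose legs have at most one edge belongs to $\mathcal H$. For $u\ne s_i$, Observation~\ref{gain} thus gives $\psi_i(u)=\beta+a_{\{u,s_i\}}+O(\Gamma)=\beta u_i+O(\Gamma)$. Finally, $\psi_i(s_i)=\beta$. \cqed

For $j\in[r+1]$, define
\[
\lambda_j:=X(\pi_j+(1,0))-X(\pi_j),\qquad \mu_j:=X(\pi_j+(\theta_j,0))-X(\pi_j).
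\]
Then $\mu_{r+1}=0$. By Claim~1 and \eqref{coords},
\begin{equation}\label{scale}
\lambda_1+\dots+\lambda_N=X(N,0)-X(0,0)=3\beta/K+O(\Gamma).
\end{equation}

\claim{2} For $j\in[r]$ we have $\lambda_{j+1}=\lambda_j+O(\eta_j)$ and $\mu_{j+1}=3\mu_j-\sigma_j\lambda_j+O(\eta_j)$.

\cproof Write $\approx$ for equality up to $O(\eta_j)$, and put $f(\xi):=X(\pi_j+(\xi,0))-X(\pi_j)$ for $\xi\in A_j$. Up to $\approx$, links of type $1$ show that $X$ depends only on the first coordinate on $C_j$, and links of type $2$ show that $Y$ depends only on the second. Comparing $X+Y$ at $\pi_j+(\zeta,0)$ and $\pi_j+(0,\zeta)$ then yields
\begin{equation}\label{local}
(X,Y)(\pi_j+(\xi,\zeta))\approx(X,Y)(\pi_j)+(f(\xi),f(\zeta))\qquad\text{for }\xi,\zeta\in A_j .
\end{equation}
If also $\xi+\zeta\in A_j$, comparing $X+Y$ at $\pi_j+(\xi,\zeta)$ and $\pi_j+(\xi+\zeta,0)$ gives $f(\xi+\zeta)\approx f(\xi)+f(\zeta)$. A bounded number of such steps shows
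\begin{equation}\label{linear}
f(k+l\theta_j)\approx k\lambda_j+l\mu_j\qquad\text{for integers }|k|\le3,\ 0\le l\le3 .
\end{equation}
Let $\xi\in\{-1,0,1\}$ be the first coordinate of $\pi_{j+1}-\pi_j$. Then $\lambda_{j+1}\approx f(\xi+1)-f(\xi)$ and $\mu_{j+1}\approx f(\xi-\sigma_j+3\theta_j)-f(\xi)$ by \eqref{local}. Now apply \eqref{linear}. \cqed

\claim{3} If $a(H)=\beta$ for all tight $H$, then $a=\beta w$. In particular, (i) holds.

\cproof Here $\Gamma=0$, so $a=\beta w$ on $G_0$ and all $\eta_j$ vanish. By Claim~2 and \eqref{scale}, all $\lambda_j$ equal $\lambda:=3\beta/(KN)$, and $\mu_j=\lambda\theta_j$. Since $X$ and $Y$ vanish at $\pi_1$, equations \eqref{local} and \eqref{linear} give $(X,Y)(\xi,\zeta)=\lambda(\xi,\zeta)$ on all clusters. By \eqref{coords}, $\psi(u)-\beta u$ is then a multiple of $\one$ for $u\in\iota(C_j)$. A tripod with center $u$ shows that the coordinates of $\psi(u)$ add up to $\beta$. Hence $\psi(u)=\beta u$ for all $u\in V\cap\Delta$.

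By Observation~\ref{gain}, $\rho_i$ vanishes on the $i$-th leg of every tripod. Let $y$ be the foot of a link $u,z$ of type $k$. For $i\ne k$, the arcs $(y,u)$ and $(y,z)$ lie on long legs to $s_i$. Moreover, $z,y,u,s_k$ is a straight path. So $\psi(u)-\psi(y)$ is a multiple of $\one$, and $\psi(z)-\psi(y)$ is a multiple of $\one-2b_k$. By \eqref{foot}, $\psi(y)-\beta y$ is a multiple of both vectors, and thus zero.

We have also seen that each foot lies on a leg to $s_i$ for every $i$. Consequently, every edge outside $R$ is an arc $(v,v')$ of the $i$-th leg of some tripod, for some $i$. Its coefficient is $\psi_i(v)-\psi_i(v')=-\beta\|v-v'\|$. \cqed

Put $B:=2^{r/5}$. An \emph{integer inequality} is one with $a\in\Z^E$ and $\beta\in\Z$, and its \emph{slack} is $s:=\beta-a^\top x^0$.

\claim{4} There is $\gamma=\Theta(N)$ such that, for large $N$, every valid integer inequality with $N^4\le\beta\le B$ has slack at least $\gamma$.

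\cproof All $\lambda_j$ and $\mu_j$ are integers. By Claims~1 and~2, the left-hand side of \eqref{error} is at most $M\Gamma$ for an absolute constant $M$. Suppose that $M\Gamma\le r/20$. Then $|\lambda_j-\lambda_1|\le r/20$, and \eqref{scale} gives $\lambda_1=3\beta/(KN)+O(N^2)$. For large $N$ this implies $6r<\lambda_1\le B$, contradicting Lemma~\ref{digits}. Hence $s=\Gamma/|\mathcal H|>r/(20M|\mathcal H|)=\Omega(N)$. \cqed

It remains to prove (ii). We take $N$ large, so that in particular $\gamma\ge1$ and $B^{1/4}\ge N^4$. The point $(1+\varepsilon)x^0$ satisfies an inequality with slack $s$ if and only if
\begin{equation}\label{survive}
\varepsilon(\beta-s)\le s .
\end{equation}

First consider a valid integer inequality with $\beta\le B^{1/4}$. We claim that \eqref{survive} holds for all $0\le\varepsilon\le B^{-1/2}$. For $\beta=0$ this is clear, as $s\ge0$. For $\beta\ge1$, multiply the inequality by $N^4$ and apply Claim~4. This gives $s\ge N^{-4}\ge B^{-1/4}\ge\varepsilon\beta$.

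Let $2\le q\le2^{r/40}$ and $\varepsilon_t:=B^{-1/2}(1+1/\gamma)^{-t}$. We show by induction that
\[
(1+\varepsilon_t)x^0\in\P_q(G)^{(t)}\qquad\text{for all integers }0\le t\le\tfrac14\gamma\ln B .
\]
In this range, $\varepsilon_t\ge B^{-3/4}$. The polytope $\P_q(G)$ is defined by valid integer inequalities with $\beta\le q|E|\le B^{1/4}$, which settles $t=0$.

For the step from $t$ to $t+1$, let $a\in\Z^E$ and let $\beta$ be the maximum of $a^\top x$ over $\P_q(G)^{(t)}$, rounded down. Then $a^\top x\le\beta$ is valid for $\TECSP(G)$, and we may assume $\beta>B^{1/4}\ge N^4$. By induction, $(1+\varepsilon_t)a^\top x^0<\beta+1$, that is,
\[
\varepsilon_t(\beta-s)<s+1 .
\]
If $s<\gamma$, then Claim~4 forces $\beta>B$, and we get $B^{-3/4}(B-\gamma)<\gamma+1$. This is false for large $N$. Thus $s\ge\gamma$, and
\[
\varepsilon_{t+1}(\beta-s)<\frac{\gamma}{\gamma+1}(s+1)\le s .
\]
This is \eqref{survive} and completes the induction.

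Each of these points violates the tetrahedron inequality, since $w^\top(1+\varepsilon_t)x^0=1+\varepsilon_t$. Finally, $\frac14\gamma\ln B=\Omega(N^3)$ and $|E|=O(N^2)$. Choosing $N=\Theta(\sqrt m)$ with $|E|\le m$ proves (ii) for a sufficiently small constant $c$.
\end{proof}

\section{Conclusion}\label{conclusion}

The inequalities of \cite{BCJ24} account for all facets of $\TECSP(G)$ with at most two positive coefficients. With three positive coefficients, a complete description needs exponentially large numbers, and Chv\'atal--Gomory cuts can need superlinearly many rounds to reach it. Our lower bound does not match the general upper bound of $O(m^2\log m)$ rounds.

\begin{question}
Can every facet with three positive coefficients be derived from $\P(G)$ in $O(|E|^{3/2})$ rounds?
\end{question}

In all our examples, the three positive edges form a star.

\begin{question}
Which facets have their three positive coefficients on pairwise disjoint edges?
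\end{question}

\begin{thebibliography}{CCH89}

\bibitem[BLP89]{BLP89} M.~O. Ball, W.~Liu, and W.~R. Pulleyblank. Two terminal Steiner tree polyhedra. In \emph{Contributions to Operations Research and Economics}. MIT Press, 1989.

\bibitem[BCJ23]{BCJ23} J.~Bruckamp, M.~Chimani, and M.~Juhnke. On the connected blocks polytope. arXiv:2304.06318, 2023.

\bibitem[BCJ24]{BCJ24} J.~Bruckamp, M.~Chimani, and M.~Juhnke. Two-edge-connected (not necessarily spanning) subgraphs and polyhedra. arXiv:2410.18564, 2024.

\bibitem[CKR00]{CKR00} G.~C\u{a}linescu, H.~Karloff, and Y.~Rabani. An improved approximation algorithm for multiway cut. \emph{J. Comput. System Sci.}, 60, 2000.

\bibitem[CDV11]{CDV11} D.~Chakrabarty, N.~R. Devanur, and V.~V. Vazirani. New geometry-inspired relaxations and algorithms for the metric Steiner tree problem. \emph{Math. Program.}, 130, 2011.

\bibitem[CCH89]{CCH89} V.~Chv\'atal, W.~Cook, and M.~Hartmann. On cutting-plane proofs in combinatorial optimization. \emph{Linear Algebra Appl.}, 114/115, 1989.

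\bibitem[CK22]{CK22} M.~Conforti and V.~Kaibel. Steiner cut dominants. arXiv:2209.14802, 2022.

\bibitem[ES03]{ES03} F.~Eisenbrand and A.~S. Schulz. Bounds on the Chv\'atal rank of polytopes in the $0/1$-cube. \emph{Combinatorica}, 23, 2003.

\bibitem[Fis91]{Fis91} M.~Fischetti. Facets of two Steiner arborescence polyhedra. \emph{Math. Program.}, 51, 1991.

\bibitem[Goe94]{Goe94} M.~X. Goemans. The Steiner tree polytope and related polyhedra. \emph{Math. Program.}, 63, 1994.

\bibitem[Kar89]{Kar89} A.~V. Karzanov. Polyhedra related to undirected multicommodity flows. \emph{Linear Algebra Appl.}, 114/115, 1989.

\bibitem[PW17]{PW17} D.~Pr\r{u}\v{s}a and T.~Werner. LP relaxation of the Potts labeling problem is as hard as any linear program. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 39, 2017.

\bibitem[RS17]{RS17} T.~Rothvo\ss{} and L.~Sanit\`a. $0/1$ polytopes with quadratic Chv\'atal rank. \emph{Oper. Res.}, 65, 2017.

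\bibitem[Sch03]{Sch03} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem[Sey79]{Sey79} P.~D. Seymour. Sums of circuits. In \emph{Graph Theory and Related Topics}. Academic Press, 1979.

\bibitem[Vic20]{Vic20} R.~Vicari. Simplex based Steiner tree instances yield large integrality gaps for the bidirected cut relaxation. arXiv:2002.07912, 2020.

\bibitem[Zie00]{Zie00} G.~M. Ziegler. Lectures on $0/1$-polytopes. In \emph{Polytopes: Combinatorics and Computation}. Birkh\"auser, 2000.

\end{thebibliography}

\end{document}
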